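\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathbb{G}}
\newcommand{\inprob}{\stackrel{P}{\longrightarrow}}
\DeclareMathOperator{\diam}{diam}

\title{Efficient inference for treatment-specific survival curves\\ under the weakest possible positivity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Westling, Luedtke, Gilbert and Carone proved that a cross-fitted one-step estimator of a treatment-specific survival curve converges weakly to a Gaussian process. They assumed that the probabilities of treatment and of remaining uncensored are bounded away from zero. In this article, we replace that assumption by tightness of the Gaussian process, without which no regular estimator of the curve exists. The new theorem contains their uniform result and covers discrete, continuous and mixed event times. It applies even when the efficient influence functions do not form a Donsker class, and we characterize exactly when they do. Our condition on the size of the estimated weights holds if they are truncated at order $n^{1/2}/\log n$, and we show that no higher level works for all distributions. We also give a sharp integral test for tightness, a variant of the estimator that avoids truncation bias, and valid confidence bands.
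\end{abstract}

\section{Introduction}

\subsection{Motivation and literature review}

Covariate-adjusted estimators of a survival curve weight each patient by the inverse probability of being treated and still under observation. These weights are often unbounded. This happens with a logistic propensity and a normal covariate, and it can happen when the curve is followed to the end of its support. It is therefore useful to know how much positivity is needed for inference on the whole curve.

Westling, Luedtke, Gilbert and Carone (2021), hereafter WLGC, studied a cross-fitted one-step estimator that accepts arbitrary nuisance estimators. Their main result, Theorem~4, gives uniform asymptotic linearity and weak convergence when the true and estimated weights are bounded by a constant. Later work has examined the second-order remainder (A.~Ying, 2023) and other estimands and learners (Meng et al., 2026; McCoy and Li, 2026). The last two papers retain strict positivity. The general theory of debiased estimation for a continuum of parameters allows unbounded scores, but requires an envelope with at least two moments (Belloni et al., 2017).

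Without covariates, Gill (1983) and Z.~Ying (1989) proved weak convergence of the Kaplan--Meier estimator on the whole line when the inverse censoring probability is integrable under the event-time distribution. Weak overlap has also been studied for scalar treatment effects (Khan and Tamer, 2010; Ma and Wang, 2020). A covariate-adjusted curve presents a further difficulty. Subpopulations with large weights may fail at different times. The influence function can then have many moments at each time while its supremum over time has infinite variance. In Section~\ref{sec:example}, this makes the uniform error of the one-step estimator decay at an arbitrarily slow polynomial rate, even with the true nuisance functions.

Gaussian behavior beyond Donsker classes is known in other problems. Radulovi\'c and Wegkamp (2000) and Gin\'e and Nickl (2008) obtained it for smoothed empirical measures. Bartl and Mendelson (2025) obtained Gaussian-type error bounds for uniform mean estimation, given approximate knowledge of the $L_2$ distances. Our proofs combine the majorizing measure theorem (Talagrand, 1987) with the adaptive truncation used in bracketing central limit theorems (Ossiander, 1987; Andersen et al., 1988). Those theorems measure brackets in $L_2$ or weak $L_2$, where ours can have infinite size. We use brackets that are small only in $L_1$.

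\subsection{Contribution and organization of the article}

To our knowledge, the positivity required for efficient estimation of this curve has not previously been determined. We establish the following:
\begin{enumerate}[(1)]
\item a regular estimator exists if and only if the efficient Gaussian process is tight (Theorem~\ref{thm:regular}), a property for which we give a sharp integral test (Theorem~\ref{thm:test});
\item tightness can replace strict positivity in the weak convergence theorem of WLGC, and one further tail condition is necessary and sufficient for asymptotic linearity to be uniform in time (Theorem~\ref{thm:main}, our main result);
\item the truncation level and the consistency condition in this result are sharp (Theorem~\ref{thm:sharp});
\item clipping the influence function avoids truncation bias under a logarithmic tail condition (Theorem~\ref{thm:clip});
\item confidence bands remain valid (Theorem~\ref{thm:band}).
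\end{enumerate}
Like WLGC, we assume that the second-order bias is negligible. All proofs are in the Supplementary Material.

\section{Statistical setting and parameters of interest}

We observe $n$ independent copies of $O=(W,A,Y,\Delta)\sim P_0$, consisting of covariates, a binary exposure, a follow-up time and an event indicator. We fix an exposure level $a$, omit it from the notation, and fix $\tau<\infty$. Let $T\in(0,\infty]$ and $C\in[0,\infty]$ be the event and censoring times under this exposure. We use the standard representation of $P_0$ in which $T$, $C$ and $A$ are independent given $W$, and $(Y,\Delta)=(T\wedge C,I(T\le C))$ when $A=a$. Follow-up data in the other arm are independent of $(T,C)$ given $W$.

Put $\pi_0(w):=P(A=a\mid W=w)$, $S_0(t\mid w):=P(T>t\mid W=w)$ and $G_0(t\mid w):=P(C\ge t\mid W=w)$. Let $\Lambda_0$ be the cumulative hazard of $S_0$. The parameter is
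\[
\theta_0(t):=E[S_0(t\mid W)],\qquad t\in[0,\tau].
\]
Theorem~1 of WLGC gives its causal interpretation. We assume throughout that $\pi_0(W)G_0(T\wedge\tau\mid W)>0$ almost surely, which follows from their identification conditions. No lower bound is imposed.

The true weight is $h_0(u,w):=1/\{\pi_0(w)G_0(u\mid w)\}$. A \emph{weight function} is any measurable $h\ge1$ that is non-decreasing and left-continuous in $u$. We write $\nu$ for the law of $(T,W)$ restricted to $T\le\tau$, $\|\cdot\|_2$ for the $L_2(P_0)$ norm, and $P_0[f;B]$ for $\int_Bf\,dP_0$. Estimated functions are held fixed in these integrals. The empirical distribution is $\mathbb P_n$, and $\G_n:=n^{1/2}(\mathbb P_n-P_0)$. Suprema over time are over $[0,\tau]$, and weak convergence is in $\ell^\infty([0,\tau])$.

\section{Estimation}

\subsection{Efficiency calculations}

For a conditional survival function $S$ with $S(0\mid w)=1$, let $Q(u,t):=S(u\vee t\mid W)/S(u\mid W)$, where $0/0:=1$. For a weight function $h$, define
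\begin{equation}\label{eq:phi}
\phi_t(S,h):=S(t\mid W)-I(A=a)\left\{\Delta I(Y\le t)h(Y,W)Q(Y,t)-\int_{(0,Y\wedge\tau]}h(u,W)\,Q(du,t)\right\}.
\end{equation}
Wherever the cumulative hazard $\Lambda$ of $S$ is finite, $Q(du,t)=I(u\le t)Q(u,t)\Lambda(du\mid W)$. Thus \eqref{eq:phi} with $h=1/(\pi G)$ is the uncentered influence function of WLGC. We set $\phi_{0,t}:=\phi_t(S_0,h_0)$ and $\phi^*_{0,t}:=\phi_{0,t}-\theta_0(t)$. The following condition replaces strict positivity.
\begin{enumerate}
\item[(C1)] Each $\phi_{0,t}$ is square integrable, and the centered Gaussian process $Z_0$ with covariance $P_0(\phi^*_{0,s}\phi^*_{0,t})$ has a tight version in $\ell^\infty([0,\tau])$.
\end{enumerate}

For a bounded mean-zero function $g(T,W)$, let $P_{n,g}$ be the law of $O$ after the law of $(T,W)$ is multiplied by $1+n^{-1/2}g$, with the treatment and censoring mechanisms unchanged. Let $\theta_{n,g}$ be the resulting curve. An estimator $\hat\theta_n$ is \emph{regular} at $P_0$ if $n^{1/2}(\hat\theta_n-\theta_{n,g})$ converges weakly under $P_{n,g}$ to a tight limit that does not depend on $g$.

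\begin{thm}[Existence of regular estimators]\label{thm:regular}
An estimator that is regular at $P_0$ exists if and only if (C1) holds. The limit of every such estimator is distributed as $Z_0$ plus an independent process.
\end{thm}

Thus (C1) is necessary even when $\pi_0$ and $G_0$ are known. It can often be checked one time point at a time. Define $\omega_0(x):=\sup_tP_0[\phi_{0,t}^2;|\phi_{0,t}|>x]$, and consider the condition
\begin{equation}\label{eq:test}
\int_{16}^\infty\left\{\frac{\omega(x)}{\log x}\right\}^{1/2}\frac{dx}{x}<\infty .
\end{equation}

\begin{thm}[Integral test]\label{thm:test}
Condition (C1) holds if $\int h_0\,d\nu<\infty$, or if $\omega_0$ satisfies \eqref{eq:test}. Conversely, let $\omega:[16,\infty)\to[0,1]$ decrease to zero and violate \eqref{eq:test}. Then there is a $P_0$ with $\omega_0\le\omega$ on $[16,\infty)$ for which (C1) fails.
\end{thm}

In particular, $\sup_tP_0\{\phi_{0,t}^2\log^\gamma(e+|\phi_{0,t}|)\}<\infty$ suffices for any $\gamma>1$. It does not suffice for $\gamma=1$, as the choice $\omega(x)=1/\{\log x\,(\log\log x)^2\}$ shows. The condition $\int h_0\,d\nu<\infty$ is the covariate analogue of the condition of Gill and Ying.

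\subsection{Cross-fitted one-step estimator}

Split the sample into $K$ folds $\mathcal V_{n,k}$ with sizes $n_k$ satisfying $|n_k-n/K|\le1$. The number of folds is bounded, and by passing to subsequences we may take it to be fixed. Let $S_{n,k}$ and the weight function $h_{n,k}=1/(\pi_{n,k}G_{n,k})$ be estimated without fold $k$. The estimator of WLGC is
\[
\theta_n(t):=\frac1n\sum_{k=1}^K\sum_{i\in\mathcal V_{n,k}}\phi_{n,k,t}(O_i),\qquad \phi_{n,k,t}:=\phi_t(S_{n,k},h_{n,k}).
\]
We assume that the final weight $H_{n,k}:=I(A=a)h_{n,k}(Y\wedge\tau,W)$ is almost surely finite. Truncated weights are included, since every finite weight function has the form $1/(\pi G)$.

\section{Large-sample properties}

\subsection{Weak convergence and asymptotic linearity}

Fix any constant $\eta\ge1$, and define
\begin{align*}
\beta_n(x)&:=\max_k n^{1/2}P_0[H_{n,k};H_{n,k}>xn^{1/2}], &
v_n&:=\max_kP_0(H_{n,k}^2\wedge n),\\
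\epsilon_n&:=\max_k\sup_t\|\phi_{n,k,t}-\phi_t(S_0,h_{n,k}\wedge\eta h_0)\|_2, &
b_n(t)&:=\sum_k\frac{n_k}{n}P_0\phi_{n,k,t}-\theta_0(t).
\end{align*}
Our conditions on the nuisance estimators are as follows.
\begin{enumerate}
\item[(C2)] $\max_k\int(|h_{n,k}-h_0|\wedge1)\,d\nu\inprob0$.
\item[(C3)] $\beta_n(x)\inprob0$ for each $x>0$, and $\int_0^1\log\{1+\beta_n(x)\}\,dx=O_P(1)$.
\item[(C4)] $\epsilon_n^2\log(e+v_n)\inprob0$.
\item[(C5)] $\sup_t|b_n(t)|=o_P(n^{-1/2})$.
\end{enumerate}

\begin{thm}[Main theorem]\label{thm:main}
Suppose that (C1)--(C5) hold.
\begin{enumerate}[(i)]
\item For each $t$, $\theta_n(t)=\theta_0(t)+\mathbb P_n\phi^*_{0,t}+o_P(n^{-1/2})$. The process $n^{1/2}(\theta_n-\theta_0)$ converges weakly to $Z_0$, and $\theta_n$ is regular, hence efficient.
\item The expansion in (i) holds uniformly in $t$ if and only if
\begin{equation}\label{eq:tail}
x^2P_0\Big(\sup_t|\phi_{0,t}|>x\Big)\longrightarrow0\qquad(x\to\infty).
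\end{equation}
\end{enumerate}
Moreover, for any $P_0$, the class $\{\phi_{0,t}:t\in[0,\tau]\}$ is Donsker if and only if (C1) and \eqref{eq:tail} hold. If $S_0(\cdot\mid W)$ is almost surely continuous, then \eqref{eq:tail} is equivalent to $x\,\nu(h_0>x)\to0$.
\end{thm}

Condition (C2) is convergence in measure. Condition (C3) can be enforced by the analyst: it holds for every $P_0$ if $h_{n,k}\le\eta_n=O(n^{1/2}/\log n)$. Indeed, $\beta_n$ is then at most $n^{1/2}\eta_n$ and vanishes beyond $\eta_n/n^{1/2}$. Condition (C4) requires no rate when $v_n=O_P(1)$, and it always holds when $\epsilon_n^2\log n\inprob0$. Condition (C5) concerns the usual second-order remainder. It includes any bias caused by truncation.

Theorem~\ref{thm:main} contains the uniform statement of Theorem~4 of WLGC. Their condition (B2) bounds $h_0$ and, with probability tending to one, $h_{n,k}$ by a constant, which we take as $\eta$. This gives (C1), (C3), \eqref{eq:tail} and $v_n=O_P(1)$. Their (B1) gives (C2). Their (B4) is mean-square convergence to zero of $\sup_{u,t}|Q_{n,k}(u,t)-Q_0(u,t)|$, which gives (C4) by Lemma~\ref{lem:path}. Finally, they bound $|b_n|$ by a constant times the sum of two remainders, and their (B6) requires both to be uniformly $o_P(n^{-1/2})$. This gives (C5).

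When (C1) holds and \eqref{eq:tail} fails, $\theta_n$ is efficient although the process $\G_n\phi_{0,t}$ does not converge. Weak convergence in this regime cannot be obtained through uniform asymptotic linearity.

\subsection{Sharpness of the conditions}

\begin{thm}[Sharpness]\label{thm:sharp}\leavevmode
\begin{enumerate}[(i)]
\item Let $1\le\eta_n\to\infty$, $S_{n,k}=S_0$ and $h_{n,k}=h_0\wedge\eta_n$. Then $n^{1/2}(\theta_n-\theta_0)$ converges weakly at every $P_0$ satisfying (C1) if and only if $\eta_n=O(n^{1/2}/\log n)$. Otherwise, at some such $P_0$, $n^{1/2}\sup_t|\theta_n(t)-\theta_0(t)|\inprob\infty$ along a subsequence.
\item Theorem~\ref{thm:main}(i) is false if (C4) is weakened to $\epsilon_n\to0$ and $\epsilon_n^2\log(e+v_n)=O(1)$.
\end{enumerate}
\end{thm}

Truncation levels proposed for scalar parameters, such as $n^{1/2}$ (Ionides, 2008) and $n^{1/2}\log(n)/5$ (Gruber et al., 2022), are therefore too high to work for the whole curve under (C1) alone.

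\subsection{Avoiding truncation bias}

One may truncate the summands instead of the weights. Let $\psi_n$ be the projection onto $[-\eta_n,\eta_n]$, where $\eta_n=n^{1/2}/\log n$. Define
\[
\tilde\theta_n(t):=\frac1n\sum_k\sum_{i\in\mathcal V_{n,k}}\psi_n\{\phi_{n,k,t}(O_i)\},\qquad
\tilde\epsilon_n:=\max_k\sup_t\|\phi_{n,k,t}-\phi_{0,t}\|_2 .
\]

\begin{thm}[Clipped estimator]\label{thm:clip}
Suppose that (C1) holds and $\omega_0(x)\log x\to0$. Both are true if $\omega_0$ satisfies \eqref{eq:test}. Suppose also that (C5) holds, $\tilde\epsilon_n^2\log n\inprob0$, and $\max_k\log(1+P_0H_{n,k})=O_P(\log n)$. Then $\tilde\theta_n$ satisfies the conclusions of Theorem~\ref{thm:main}(i).
\end{thm}

Here (C5) refers to the bias of the unclipped estimator, which is zero when the true weights are used.

\section{Uniform inference}

Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the data, and put
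\[
Z_n(t):=n^{-1/2}\sum_k\sum_{i\in\mathcal V_{n,k}}\xi_i\{\phi_{n,k,t}(O_i)-\theta_n(t)\}.
\]
For $\alpha\in(0,1)$, let $z_{n,\alpha}$ be the $(1-\alpha)$-quantile of $\sup_t|Z_n(t)|$ given the data.

\begin{thm}[Confidence bands]\label{thm:band}
If (C1)--(C5) hold and $Z_0$ is not identically zero, then
\[
P\Big\{\sup_t|\theta_n(t)-\theta_0(t)|\le n^{-1/2}z_{n,\alpha}\Big\}\longrightarrow1-\alpha .
\]
The same holds for $\tilde\theta_n$, with clipped summands in $Z_n$, if the conditions of Theorem~\ref{thm:clip} replace (C1)--(C5).
\end{thm}

This is the fixed-width band of WLGC before their monotonicity correction. If the conditions hold in both arms, the pointwise expansions and marginal tightness give joint weak convergence, and hence inference on contrasts.

\section{An example with weak overlap}\label{sec:example}

Let $1<\gamma_1<\gamma_2$ and $\tau=2$. Suppose that $W$ is uniform on $(0,1)$, there is no censoring, and $\pi_0(w)=w^{\gamma_1}$ is known. Given $W=w$, let $T$ have an unknown continuous distribution on $[w,w+w^{\gamma_2}]$. Then $\int h_0\,d\nu=\infty$. For weights that are constant in time,
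\begin{equation}\label{eq:nocens}
\phi_t(S,h)=S(t\mid W)+I(A=a)h(W)\{I(T>t)-S(t\mid W)\}.
\end{equation}

The set $\mathcal W_t:=\{w:w\le t<w+w^{\gamma_2}\}$ lies in $(t/2,t]$ and has length at most $t^{\gamma_2}$. Hence $P_0[\pi_0^{-\gamma_2/\gamma_1};W\in\mathcal W_t]\le2^{\gamma_2}$. The moments of $\phi_{0,t}$ of order $1+\gamma_2/\gamma_1>2$ are therefore bounded, and (C1) holds by Theorem~\ref{thm:test}.

On the other hand, $P_0(A=a,1/\pi_0>x)=x^{-1-1/\gamma_1}/(1+\gamma_1)$ for $x\ge1$. With the true nuisance functions, the largest jump of $\theta_n$ has order $n^{-1/(1+\gamma_1)}$. Since $\theta_0$ is continuous, the uniform error is at least of this order.

Now truncate the weights at $\eta_n=n^{1/2}/\log n$. Let $S_{n,k}(\cdot\mid w)$ be any estimator supported on $[w,w+w^{\gamma_2}]$ for which $\delta_n:=\max_k\sup_t\|S_{n,k}(t\mid\cdot)-S_0(t\mid\cdot)\|_2^2$ tends to zero at some polynomial rate, however slow. H\"older's inequality gives $\epsilon_n^2=O(\delta_n^{1-\gamma_1/\gamma_2})$. Also,
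\[
|b_n(t)|\le P_0(W\in\mathcal W_t,\ \pi_0(W)<1/\eta_n)\le2^{\gamma_2}\eta_n^{-\gamma_2/\gamma_1}=o(n^{-1/2}).
\]
Thus (C1)--(C5) hold. The estimator is efficient, and it has a valid band of width $O_P(n^{-1/2})$.

\section{Concluding remarks}

Tightness of the efficient Gaussian process is the exact positivity requirement for regular estimation of a treatment-specific survival curve. Under that requirement, the one-step estimator with suitably truncated weights is efficient whenever its nuisance estimators satisfy (C2), (C4) and (C5). Our results are asymptotic at a fixed distribution. They do not assert that such nuisance estimators can be learned at every distribution satisfying (C1). As in the strictly positive case, that depends on further structure.

\section*{References}
{\small
\begin{description}[itemsep=0pt,font=\normalfont]
\item Andersen, N.~T., Gin\'e, E., Ossiander, M. and Zinn, J. (1988). The central limit theorem and the law of iterated logarithm for empirical processes under local conditions. \emph{Probab. Theory Related Fields} 77.
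\item Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. Preprint.
\item Belloni, A., Chernozhukov, V., Fern\'andez-Val, I. and Hansen, C. (2017). Program evaluation and causal inference with high-dimensional data. \emph{Econometrica} 85.
\item Gaenssler, P., Moln\'ar, P. and Rost, D. (2007). On continuity and strict increase of the CDF for the sup-functional of a Gaussian process with applications to statistics. \emph{Results Math.} 51.
\item Gill, R.~D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11.
\item Gin\'e, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators. \emph{Probab. Theory Related Fields} 141.
\item Gruber, S., Phillips, R.~V., Lee, H. and van der Laan, M.~J. (2022). Data-adaptive selection of the propensity score truncation level for inverse-probability-weighted and targeted maximum likelihood estimators of marginal point treatment effects. \emph{Am. J. Epidemiol.} 191.
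\item Ionides, E.~L. (2008). Truncated importance sampling. \emph{J. Comput. Graph. Statist.} 17.
\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11.
\item Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.
\item Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{J. Amer. Statist. Assoc.} 115.
\item McCoy, D. and Li, Y. (2026). Targeted deep survival contrasts: valid inference for treatment-specific survival benefit with neural networks. arXiv:2608.20598.
\item Meng, X., Tian, L., Kehl, K. and Uno, H. (2026). Efficient and debiased learning of average hazard under non-proportional hazards. arXiv:2602.13475.
\item Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15.
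\item Radulovi\'c, D. and Wegkamp, M. (2000). Weak convergence of smoothed empirical processes: beyond Donsker classes. In \emph{High Dimensional Probability II}. Birkh\"auser.
\item Talagrand, M. (1987). Regularity of Gaussian processes. \emph{Acta Math.} 159.
\item Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer. Cited below as VW.
\item Westling, T., Luedtke, A., Gilbert, P. and Carone, M. (2021). Inference for treatment-specific survival curves using machine learning. arXiv:2106.06602. Published in \emph{J. Amer. Statist. Assoc.} 119 (2024). We use the numbering of the 2021 version.
\item Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
\item Ying, Z. (1989). A note on the asymptotic properties of the product-limit estimator on the whole line. \emph{Statist. Probab. Lett.} 7.
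\end{description}}

\clearpage
\section*{Supplementary Material}
\subsection*{Proof of Theorems}

Put $\kappa_j:=2^{2^j}$. The letter $c$ denotes positive universal constants, and $c_R$ denotes constants depending only on $R$. The \emph{variation} and \emph{oscillation} of a path are its total variation and $\sup_{s,t}|f_s-f_t|$. The paths below are right-continuous, so their suprema are measurable.

We repeatedly use the following device. If a monotone function $\mu$ takes values in an interval of length $b$, the preimages of $m$ equal subintervals partition $[0,\tau]$ into at most $m$ intervals. On each, $\mu$ varies by at most $b/m$. We call this \emph{splitting along} $\mu$.

The first two lemmas describe the paths of the influence function.

\begin{lemma}\label{lem:path}
Let $h$ be a weight function with $H:=I(A=a)h(Y\wedge\tau,W)<\infty$. Then $t\mapsto\phi_t(S,h)$ is right-continuous with variation at most $1+2H$, and
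\[
|\phi_t(S,h)-\phi_t(S_0,h)|\le(1+2H)\sup_{u\le t}|Q(u,t)-Q_0(u,t)|.
\]
Moreover, $E[\phi_t(S,h_0)\mid T,W]=I(T>t)$ for every $S$.
\end{lemma}

\begin{proof}
Suppress $W$ and put $y=Y\wedge\tau$. Give $[0,u)$ the $h$-measure $h(u)-h(0)$. Integration by parts gives
\[
\phi_t(S,h)=Q(0,t)+I(A=a)\Big[h(y)Q(y,t)\{1-\Delta I(Y\le t)\}-h(0)Q(0,t)-\int_{[0,y)}Q(u,t)\,h(du)\Big].
\]
The functions $Q(u,\cdot)$ and $Q(y,\cdot)\{1-\Delta I(Y\le\cdot)\}$ are non-increasing, right-continuous and $[0,1]$-valued. Their coefficients have total absolute mass at most $1+2H$. This proves the first two claims.

Given $(T,W)$, the event $\{A=a,C\ge u\}$ has probability $1/h_0(u)>0$ for $u\le T\wedge\tau$. By Tonelli's theorem, the conditional mean of $\phi_t(S,h_0)$ is
\[
S(t)-I(T\le t)Q(T,t)+Q(T\wedge\tau,t)-Q(0,t)=I(T>t).\qedhere
\]
\end{proof}

Let $N(u):=I(A=a,\Delta=1,Y\le u)$. Its compensator is $\tilde N(du):=I(A=a,Y\ge u)\Lambda_0(du\mid W)$, and we set $M:=N-\tilde N$. Define
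\[
q_t(u,W):=I(u\le t)Q_0(u,t),\qquad d\bar\nu:=\{1-\Lambda_0(\{u\}\mid w)\}\,h_0^{-1}\,d\nu .
\]
Integrals in $u$ are over $(0,\tau]$. For $f(u,w)$ with $\int|f|h_0^{-1}d\nu<\infty$, the standard counting-process identities are
\begin{equation}\label{eq:iso}
E\!\int\! f\,dN=E\!\int\! f\,d\tilde N=\int\frac f{h_0}\,d\nu,\qquad
E\Big[\int\! f\,dM\,\Big|\,W\Big]=0,\qquad
E\Big(\int\! f\,dM\Big)^2=\int f^2d\bar\nu ,
\end{equation}
where the two sides of the last identity may be infinite. Also, almost surely,
\[
\phi_t(S_0,h)=S_0(t\mid W)-m_t(h),\qquad m_t(h):=\int hq_t\,dM .
\]
Write $d(s,t):=\|\phi_{0,s}-\phi_{0,t}\|_2$. If $h\le\eta h_0$, then \eqref{eq:iso} gives
\begin{equation}\label{eq:dom}
P_0\phi_t(S_0,h)=\theta_0(t),\qquad\|\phi_s(S_0,h)-\phi_t(S_0,h)\|_2\le\eta\,d(s,t).
\end{equation}

\begin{lemma}\label{lem:tail}
Let $V_0$ be the variation of $t\mapsto\phi_{0,t}$, and let $J$ be the largest absolute jump of $L(u):=\int_{(0,u]}h_0\,dM$. Then $P_0V_0\le5$. If one of $J$, $V_0$ and $\sup_t|\phi_{0,t}|$ has tail probabilities $o(x^{-2})$, then all three do.
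\end{lemma}

\begin{proof}
By \eqref{eq:iso}, the martingale $L$ has expected variation at most $2$. We have $m_t(h_0)=\int q_t\,dL$, and $t\mapsto q_t$ has variation at most $2$. Hence $V_0$ is at most one plus twice the variation of $L$, and $P_0V_0\le5$.

The path of $L$ is non-increasing except for at most one upward jump, after which it is constant. With $L_*:=\sup_u\{-L(u)\}$, it follows that $V_0\le1+2(L_*+J)$. For $u\le Y$, the jump of $L$ at $u$ equals $m_u(h_0)-\{1-\Lambda_0(\{u\}\mid W)\}m_{u-}(h_0)$. Therefore
\[
J\le2+2\sup_t|\phi_{0,t}|\le4+2V_0 .
\]
It remains to show that the tail property passes from $J$ to $L_*$.

Let $\sigma:=\inf\{u:L(u)<-x\}\wedge\tau$ and $\sigma':=\inf\{u\ge\sigma:L(u)-L(\sigma)<-x\}\wedge\tau$. The variable $X:=L(\sigma')-L(\sigma)$ has mean zero, is at most $J$, and vanishes unless $L_*>x$. On $\{L_*>3x,J\le x\}$ we have $L(\sigma)\ge-2x$, and so $X\le-x$. Thus
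\[
xP_0(L_*>3x,J\le x)\le EX^-=EX^+\le P_0[J;L_*>x]\le\frac x{18}P_0(L_*>x)+P_0[J;J>x/18].
\]
If $P_0(J>x)=o(x^{-2})$, then $P_0[J;J>x]=o(x^{-1})$. The locally bounded function $\chi(x):=x^2P_0(L_*>x)$ then satisfies $\chi(3x)\le\chi(x)/2+o(1)$. It is therefore bounded and tends to zero.
\end{proof}

The next lemma is the main tool. Its truncation levels are chosen according to the $L_1$ mass of the large paths. The free parameter $R$ is what allows the integral in (C3) to be bounded rather than small. Let the $\xi_i$ either all equal one or be independent standard normal variables, independent of the data. Put
\[
\G_n^\xi f:=n^{-1/2}\sum_{i=1}^n\{\xi_if(O_i)-E(\xi_1)P_0f\}.
\]

\begin{lemma}\label{lem:chain}
Let $t\mapsto f_t(O)$ be right-continuous, with oscillation at most $F(O)$ and variation at most $V(O)$, where $P_0V<\infty$. Define
\[
\beta(x):=n^{1/2}P_0[V;F>xn^{1/2}],\qquad B:=\int_0^1\log\{1+\beta(x)\}\,dx,
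\]
and $\rho(s,t):=\|(f_s-f_t)I(F\le n^{1/2})\|_2$. Let $l\ge1$ be an integer with $\beta(2^{-l})\le1$. For $j\ge l$, let $\mathcal D_j$ be a partition of $[0,\tau]$ into at most $\kappa_j^2$ sets, and let $D_j(t)$ be the set containing $t$. Put $\Gamma:=\sup_t\sum_{j\ge l}2^{j/2}\diam_\rho D_j(t)$. Then, for every $R\ge1$,
\[
E\max_{D\in\mathcal D_l}\sup_{s,t\in D}|\G_n^\xi(f_s-f_t)|\le c_R(\Gamma+2^{-l})+\frac{c(1+B)}R+c\,\beta(2^{-l}).
\]
\end{lemma}

\begin{proof}
\emph{Truncation levels.} Set $x_l:=2^{-l}$ and $x_j:=\inf\{x\ge0:\beta(x)\le\kappa_j^{1/2}\}$ for $j>l$. The function $\beta$ is bounded, non-increasing and right-continuous. Hence the $x_j$ are non-increasing and eventually zero, and $\beta(x_j)\le\kappa_j^{1/2}$. For $j>l$, the inequality $x<x_j$ implies $2^j<2\log_2\beta(x)$. Consequently,
\begin{equation}\label{eq:levels}
\sum_{j\ge l}2^jx_j=1+\int_0^1\sum_{j>l}2^jI(x<x_j)\,dx\le1+6B .
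\end{equation}
Write $e_j:=I(F\le x_jn^{1/2})$.

\emph{Partitions.} Let $V(t)$ be the variation of $f$ on $[0,t]$. For $j>l$, split along $t\mapsto n^{1/2}P_0\{V(t)(1-e_j)\}$ to obtain a partition $\mathcal U_j$ into at most $\kappa_j$ intervals. For $U\in\mathcal U_j$, let $\Omega_U:=(e_{j-1}-e_j)\sup_{s,t\in U}|f_s-f_t|$. Using monotone convergence at open endpoints of $U$, we have
\begin{equation}\label{eq:brackets}
0\le\Omega_U\le x_{j-1}n^{1/2},\qquad n^{1/2}P_0\Omega_U\le\beta(x_j)/\kappa_j\le\kappa_j^{-1/2}.
\end{equation}
Let $\mathcal A_j$ be the common refinement of $\mathcal D_l,\dots,\mathcal D_j$ and $\mathcal U_{l+1},\dots,\mathcal U_j$. It has at most $\prod_{i\le j}\kappa_i^3\le\kappa_j^6\le\exp(5\cdot2^j)$ cells. Choose a point in each cell, and let $t_j$ be the point in the cell of $\mathcal A_j$ containing $t$. Telescoping $(f_t-f_{t_j})e_j$, which vanishes once $x_j=0$, gives
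\begin{equation}\label{eq:chain}
f_t-f_{t_l}=(f_t-f_{t_l})(1-e_l)+\sum_{j>l}(f_t-f_{t_j})(e_{j-1}-e_j)+\sum_{j>l}(f_{t_j}-f_{t_{j-1}})e_{j-1}.
\end{equation}
Terms with $x_{j-1}=0$ vanish and are omitted. We bound $E\sup_t|\G_n^\xi(\cdot)|$ for each of the three parts. The first contributes at most $2\beta(2^{-l})$.

\emph{Second part.} The $j$th term contributes at most $E\max_{U\in\mathcal U_j}X_U+\kappa_j^{-1/2}$, where $X_U:=n^{-1/2}\sum_i|\xi_i|\Omega_U(O_i)$. Take $\lambda=R/x_{j-1}$. By \eqref{eq:brackets} and the inequality $e^y\le1+ye^y$,
\[
\log Ee^{\lambda X_U}\le\lambda\kappa_j^{-1/2}E\big(|\xi_1|e^{R|\xi_1|}\big).
\]
Jensen's inequality gives $E\max_UX_U\le2^jx_{j-1}/R+c_R\kappa_j^{-1/2}$. By \eqref{eq:levels}, the second part contributes at most $c(1+B)/R+c_R2^{-l}$.

\emph{Third part.} A link $g=(f_{t_j}-f_{t_{j-1}})e_{j-1}$ satisfies $|g|\le x_{j-1}n^{1/2}$ and $\|g\|_2\le\diam_\rho D_{j-1}(t)$. Since $e^y\le1+y+y^2e^{|y|}/2$,
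\[
\log E\exp(\lambda\G_n^\xi g)\le c_R\lambda^2\|g\|_2^2\qquad\text{for }|\lambda|\le R/x_{j-1}.
\]
Chernoff's bound with $\lambda=\min(R/x_{j-1},z^{1/2}/\|g\|_2)$ yields, after enlarging $c_R$,
\[
P\big(|\G_n^\xi g|>c_Rz^{1/2}\|g\|_2+zx_{j-1}/R\big)\le2e^{-z}.
\]
There is at most one link at level $j$ for each cell of $\mathcal A_j$. Take $z=(5+y)2^j$ with $y\ge1$. All links obey their bounds outside an event of probability at most $\sum_{j>l}2e^{-y2^j}\le2e^{-y}$. Off that event, \eqref{eq:levels} bounds the third part, for all $t$, by $(5+y)\{c_R\Gamma+c(1+B)/R\}$. Integrating over $y$ bounds its expectation.

Finally, $\mathcal A_l=\mathcal D_l$, so the triangle inequality completes the proof.
\end{proof}

We call processes $X_n$ \emph{asymptotically equicontinuous} if, for each $\varepsilon>0$, there is a fixed finite partition of $[0,\tau]$ such that, for all large $n$, the oscillation of $X_n$ on some cell exceeds $\varepsilon$ with probability less than $\varepsilon$. Together with convergence of the finite-dimensional distributions, this is equivalent to weak convergence to a tight limit (VW, Theorems~1.5.4 and~1.5.6).

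\begin{lemma}\label{lem:array}
Let $f$, $F$ and $V$ in Lemma~\ref{lem:chain} depend on $n$ and on training data independent of the variables in $\G_n^\xi$. Suppose that $P_0V<\infty$ with probability tending to one, that $\beta(x)\inprob0$ for each $x>0$, and that $B=O_P(1)$.
\begin{enumerate}[(a)]
\item If (C1) holds and $\|f_s-f_t\|_2\le\eta\,d(s,t)$ for all $s,t$, then $\G_n^\xi f_t$ is asymptotically equicontinuous.
\item Let $\epsilon:=\sup_t\|f_t\|_2$ and $v:=P_0[FV;F\le n^{1/2}]$. If $\epsilon^2\log(e+v)\inprob0$, then $\sup_t|\G_n^\xi f_t|\inprob0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:chain} and Markov's inequality conditionally on the training data.

(a) The canonical metric of $Z:=Z_0+\zeta\theta_0$, with $\zeta$ an independent standard normal variable, is $d$. Since $Z$ is tight, $([0,\tau],d)$ is totally bounded, the paths are uniformly $d$-continuous (VW, Example~1.5.10), and $E\sup_t|Z(t)|<\infty$. Given $\delta>0$, there is thus a partition into finitely many sets, say $m$, on each of which $Z$ has expected oscillation at most $\delta$.

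The majorizing measure theorem (Talagrand, 2014, Theorem~2.4.1) states that the index set of a centered Gaussian process has partitions $\mathcal D_j$ with at most $\kappa_j$ cells such that
\[
\sup_t\sum_{j\ge0}2^{j/2}\diam D_j(t)\le c\,E\sup_tZ(t),
\]
with diameters in the canonical metric. Apply it on each of the $m$ sets. For any $l$ with $\kappa_l\ge m$, we obtain deterministic partitions that are admissible in Lemma~\ref{lem:chain} and have $\Gamma\le c\eta\delta$. To make the bound in that lemma small with high probability, first choose $R$ large, then $\delta$ small, then $l$ large, and finally let $n\to\infty$.

(b) We have $\rho(s,t)^2\le|\mu(s)-\mu(t)|$ for $\mu(t):=P_0[FV(t);F\le n^{1/2}]\le v$. Splitting along $\mu$ gives partitions with at most $\kappa_j$ cells and
\[
\Gamma\le\sum_{j\ge0}2^{j/2}\min\{2\epsilon,(v/\kappa_j)^{1/2}\}\le c\,\epsilon\{\log(e+v/\epsilon^2)\}^{1/2}\inprob0 .
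\]
The second inequality follows by dividing the sum at the first $j$ with $v/\kappa_j\le\epsilon^2$. The maximum of $|\G_n^\xi f_t|$ over one point from each cell of $\mathcal D_l$ has conditional mean at most $\kappa_l\epsilon$. Add this to the bound in Lemma~\ref{lem:chain}, and choose $R$, then $l$, then $n$ large.
\end{proof}

We prove Theorem~\ref{thm:main} first, since Theorem~\ref{thm:regular} uses it.

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:main}]
Put $\bar h_k:=h_{n,k}\wedge\eta h_0$, $\bar\phi_{k,t}:=\phi_t(S_0,\bar h_k)$ and $f_{k,t}:=\phi_{n,k,t}-\bar\phi_{k,t}$. With $\G_n^k$ the empirical process of fold $k$,
\begin{equation}\label{eq:decomp}
n^{1/2}\{\theta_n(t)-\theta_0(t)\}=\sum_k(n_k/n)^{1/2}\,\G_n^k(\bar\phi_{k,t}+f_{k,t})+n^{1/2}b_n(t).
\end{equation}
By Lemma~\ref{lem:path}, we may take $F=V=6(1\vee H_{n,k})$ for both $\bar\phi_k$ and $f_k$. Then
\[
n^{1/2}P_0[V;F>xn^{1/2}]\le6\beta_n(x/6)+36x^{-1}I(x<6n^{-1/2}),\qquad P_0[FV;F\le n^{1/2}]\le36(1+v_n).
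\]
Replacing $n$ by $n_k$ rescales $x$ by a bounded factor. Hence (C3) gives the common hypotheses of Lemma~\ref{lem:array} in each fold. By \eqref{eq:dom} and part (a), $\G_n^k\bar\phi_{k,t}$ is asymptotically equicontinuous. By (C4) and part (b), $\sup_t|\G_n^kf_{k,t}|\inprob0$.

For fixed $t$, \eqref{eq:iso} gives
\[
\|\bar\phi_{k,t}-\phi_{0,t}\|_2^2=\int(\bar h_k-h_0)^2q_t^2\,d\bar\nu .
\]
The integrand is at most $\eta^2h_0^2q_t^2$, which is integrable by (C1). By (C2) and dominated convergence along subsequences, the integral tends to zero in probability. The conditional Chebyshev inequality, \eqref{eq:decomp} and (C5) now give the pointwise expansion. The multivariate central limit theorem and equicontinuity give weak convergence.

The density of $P_{n,g}$ relative to $P_0$ is $1+n^{-1/2}\dot g$, where $\dot g:=E(g\mid O)$. These alternatives are contiguous, so equicontinuity persists under them. By Le Cam's third lemma and Lemma~\ref{lem:path}, the limit at $t$ is shifted by
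\[
P_0(\phi^*_{0,t}\dot g)=E\{gI(T>t)\}=n^{1/2}\{\theta_{n,g}(t)-\theta_0(t)\}.
\]
This proves regularity. Efficiency follows from the convolution statement in Theorem~\ref{thm:regular}, whose proof does not use the present theorem.

A Donsker class satisfies (C1) by definition, and it satisfies \eqref{eq:tail} by VW, Corollary~2.3.13. Conversely, assume (C1) and \eqref{eq:tail}. By Lemma~\ref{lem:tail}, $yP_0[V_0;V_0>y]$ is bounded and tends to zero as $y\to\infty$. For $f_t=\phi_{0,t}$ and $F=V=V_0$, it follows that $\beta(x)\to0$ for each $x>0$ and that $x\beta(x)$ is bounded uniformly in $n$ and $x$. So $B$ is bounded, and Lemma~\ref{lem:array}(a) shows that the class is Donsker.

If the class is Donsker, then $n^{1/2}\{\theta_n(t)-\theta_0(t)\}-\G_n\phi_{0,t}$ is asymptotically equicontinuous and tends to zero pointwise, hence uniformly. Conversely, a uniform expansion and (i) imply the Donsker property. This proves (ii).

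Finally, if $S_0$ is continuous, then $J=\int h_0\,dN$, and $P_0[J;J>x]=\nu(h_0>x)$ by \eqref{eq:iso}. This is $o(x^{-1})$ exactly when $P_0(J>x)=o(x^{-2})$. Lemma~\ref{lem:tail} gives the last claim.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:regular}]
Under (C1), take $S_{n,k}=S_0$ and $h_{n,k}=h_0\wedge(n^{1/2}/\log n)$. Then (C2) and (C3) hold and $\epsilon_n=b_n=0$. Theorem~\ref{thm:main} supplies an estimator that is regular at $P_0$.

Conversely, suppose that a regular estimator has limit $X$. By the convolution theorem in a one-dimensional submodel, $X(t)$ has an independent normal component with variance $[E\{gI(T>t)\}]^2/\|\dot g\|_2^2$. If $\dot g=0$, regularity forces the numerator to vanish. Since $\sup_t|X(t)|<\infty$, Anderson's lemma gives a finite $c_0$ such that
\begin{equation}\label{eq:deriv}
|E\{gI(T>t)\}|\le c_0\|\dot g\|_2\qquad\text{for all }t\text{ and }g.
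\end{equation}
By continuity, this extends to all mean-zero square-integrable $g(T,W)$.

Let $M^T$ be the martingale obtained by compensating $I(T\le u)$ given $W$. The last display in the proof of Lemma~\ref{lem:path} says that $I(T>t)=S_0(t\mid W)-\int q_t\,dM^T$. For $r>0$, take $f:=(h_0q_t)\wedge r$ and $g:=\int f\,dM^T$. Optional stopping at $C$ gives $\dot g=\int f\,dM$. Therefore
\[
\|\dot g\|_2^2=\int f^2d\bar\nu\le\int fh_0q_t\,d\bar\nu=|E\{gI(T>t)\}| .
\]
By \eqref{eq:deriv}, $\int f^2d\bar\nu\le c_0^2$. Letting $r\to\infty$ shows that $m_t(h_0)$ is square integrable and lies in the closure of the scores $\dot g$. The function $S_0(t\mid W)-\theta_0(t)$ is itself a score. Hence $\phi^*_{0,t}$ lies in that closure, and by Lemma~\ref{lem:path} it is the efficient influence function.

By \eqref{eq:deriv}, the derivative of the curve is a continuous linear map from the scores into $\ell^\infty([0,\tau])$. For such a parameter, the convolution theorem in Banach spaces (VW, Theorem~3.11.2) states that the limit of a regular estimator is a sum of two independent tight elements, one of which is centered Gaussian with the efficient covariance. This gives (C1) and the final assertion.
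\end{proof}

The counterexamples use the following \emph{stratified model}. There is no censoring, and $\tau=1$. The covariate takes countably many values. Stratum $w$ has probability $p_w$, propensity $\pi_w$, and a half-open window $U_w=[u_w,u_w')\subset(0,1)$. Its event time is $u_w$ with probability $\lambda_w\le1/2$ and $u_w'$ otherwise. All remaining probability goes to a stratum with propensity one and $T=\infty$. By \eqref{eq:nocens},
\[
m_t(h)=I(t\in U_W,A=a)\,h(W)\{I(T=u_W)-\lambda_W\}.
\]
Thus $Z_0$ is the sum of two independent processes. One corresponds to $S_0(t\mid W)$ and is tight, because bounded monotone processes form a Donsker class (VW, Example~2.11.16). The other is
\begin{equation}\label{eq:series}
\sum_ws_w^{1/2}\zeta_wI(t\in U_w),\qquad s_w:=p_w\lambda_w(1-\lambda_w)/\pi_w,
\end{equation}
with independent standard normal $\zeta_w$. By the choice of $\lambda_w$, the variance $s_w$ can take any value in $[0,p_w/(4\pi_w)]$.

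\begin{proof}[\bfseries Proof of Theorem~\ref{thm:test}]
Either hypothesis makes each $\phi_{0,t}$ square integrable. By Dudley's entropy theorem, (C1) then holds if $[0,\tau]$ can be split into $\kappa_j$ sets of $d$-diameter at most $\delta_j$ with $\sum_j2^{j/2}\delta_j<\infty$.

By \eqref{eq:iso}, $d(s,t)^2\le|\theta_0(s)-\theta_0(t)|+\int h_0|q_s-q_t|\,d\nu$. If $\int h_0\,d\nu<\infty$, this is dominated by the increment of a bounded monotone function. Splitting along that function gives $\delta_j=O(\kappa_j^{-1/2})$.

For the second hypothesis, note that $d(s,t)^2\le2xP_0|\phi_{0,s}-\phi_{0,t}|+8\omega_0(x)$ for all $x>0$. Split along the expected variation of $\phi_0$, which is at most $5$, and take $x=\kappa_{j-1}$. This gives $\delta_j^2\le10/\kappa_{j-1}+8\omega_0(\kappa_{j-1})$. For a bounded non-increasing $\omega$, condition \eqref{eq:test} is equivalent to
\begin{equation}\label{eq:sum}
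\sum_j2^{j/2}\omega(\kappa_j)^{1/2}<\infty .
\end{equation}
This proves sufficiency.

For the converse, use the stratified model with levels $j\ge2$. Level $j$ has $\kappa_j$ strata, whose windows divide $[1/2,1)$ into equal parts. Each has
\[
p=2^{-j}/\kappa_j,\qquad\pi=1/\kappa_{j+1},\qquad s=s_j:=\{\omega(\kappa_{j+1})-\omega(\kappa_{j+2})\}/4 .
\]
This is feasible because $p/(4\pi)\ge1$. In a stratum of level $j$, $|\phi_{0,t}|\le\kappa_{j+1}$. Also, $|\phi_{0,t}|\le2|m_t(h_0)|$ whenever $|\phi_{0,t}|>2$. For $\kappa_j\le x<\kappa_{j+1}$, we obtain
\[
\omega_0(x)\le4\sum_{i\ge j}s_i=\omega(\kappa_{j+1})\le\omega(x).
\]
Since $\omega(\kappa_{j+1})^{1/2}\le2\sum_{i\ge j}s_i^{1/2}$, failure of \eqref{eq:sum} implies $\sum_j2^{j/2}s_j^{1/2}=\infty$.

Each window of level $j-1$ contains $\kappa_{j-1}$ windows of level $j$. Descend through finitely many levels, each time selecting the subwindow with the largest $\zeta_w$. The expected contribution of level $j$ to \eqref{eq:series} at the selected point is at least $c2^{j/2}s_j^{1/2}$. The remaining terms of $Z_0$ have mean zero there. Hence $E\sup_tZ_0(t)=\infty$, which is impossible for a tight Gaussian process.
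\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:sharp}]
(i) Sufficiency follows from Theorem~\ref{thm:main}. If $\eta_n$ is not $O(n^{1/2}/\log n)$, choose increasing integers $n_j$, $j\ge2$, such that $\ell_j:=\log n_j\ge j^7$ and $\eta_{n_j}\ge j^2n_j^{1/2}/\ell_j$. Use the stratified model with all windows disjoint. Level $j$ has $\lceil n_j^{1/4}\rceil$ strata, each with
\[
p=\frac{2^{-j}}{\lceil n_j^{1/4}\rceil},\qquad\pi=\frac{\ell_j}{j^2n_j^{1/2}},\qquad s=\frac1{j^2\ell_j}\le\frac p{4\pi}.
\]
For each $\varepsilon>0$, $\sum_jn_j^{1/4}\exp(-\varepsilon^2j^2\ell_j/2)<\infty$. By the Borel--Cantelli lemma, the coefficients in \eqref{eq:series} tend to zero almost surely. The series therefore converges uniformly, and (C1) holds.

Take $n=n_j$, so that the weights of level $j$ are not truncated. In a stratum of that level, the number of patients with $A=a$ and $T=u_w$ is binomial with mean $\mu:=np\pi\lambda\in[\ell_j/j^6,2\ell_j/j^6]$. With $r:=\lceil\ell_j/j\rceil$ and $j$ large, this count equals $r$ with probability at least
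\[
(\mu/r)^re^{-2\mu}\ge(2j^5)^{-2\ell_j/j}e^{-4\ell_j/j^6}\ge n^{-1/8}.
\]
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So, with probability tending to one, some stratum of level $j$ has a count of at least $r$. Since $np\pi\ge n^{1/5}$ for large $j$, Chernoff's bound shows that, with probability tending to one, every stratum of level $j$ has at most $2np\pi$ patients with $A=a$. On both events, some window contains a $t$ with
\[
\G_nm_t(h_0\wedge\eta_n)\ge\frac{r-2\mu}{\pi n^{1/2}}\ge j-4j^{-4}.
\]
As $\sup_t|\G_nS_0(t\mid\cdot)|=O_P(1)$, the claim follows.

(ii) Use the windows, probabilities and propensities from the proof of Theorem~\ref{thm:test}, but set every $\lambda_w=0$. Then $\phi_{0,t}=S_0(t\mid W)$, so (C1) holds. For a level $j$, take $h_{n,k}=h_0\wedge\kappa_j^2$. Let $S_{n,k}$ equal $S_0$ except at level $j$, where it uses $\lambda=\{\kappa_j/(\kappa_j^2-1)\}^{1/2}$. For $t$ in the window of a stratum $w$ of level $j$, the remainder in \eqref{eq:decomp} is
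\[
f_t=\lambda I(W=w)\{\kappa_j^2I(A=a)-1\}.
\]
These $\kappa_j$ variables are uncorrelated, with mean zero and variance $2^{-j}$. Thus $b_n=0$, $\epsilon_n^2=2^{-j}$ and $v_n\le\kappa_j^4$, so $\epsilon_n^2\log(e+v_n)\le c$.

For fixed $j$, the maximum of $\G_nf_t$ over these windows converges in law to the maximum of $\kappa_j$ independent $N(0,2^{-j})$ variables. As $j\to\infty$, that maximum tends in probability to $(2\log2)^{1/2}>1$. Let $j=j_n\to\infty$ slowly enough. Then (C2) and (C3) hold, and $P(\sup_t\G_nf_t>1)\to1$. Since $\G_nf_t\inprob0$ for each $t$, this process is not asymptotically equicontinuous. The other process in \eqref{eq:decomp} is, by Lemma~\ref{lem:array}(a). Their sum cannot converge weakly to $Z_0$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:clip}]
If $\omega_0$ satisfies \eqref{eq:test}, the terms of \eqref{eq:sum} tend to zero. Monotonicity then gives $\omega_0(x)\log x\to0$.

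For real $y$ and $z$,
\[
|y-\psi_n(y)|\le(|z|-\eta_n/2)_++(|y-z|-\eta_n/2)_+\le\frac2{\eta_n}\{z^2I(|z|>\eta_n/2)+(y-z)^2\}.
\]
Taking $y=\phi_{n,k,t}$ and $z=\phi_{0,t}$ shows that clipping changes $n^{1/2}b_n(t)$ by at most $2\{\omega_0(\eta_n/2)+\tilde\epsilon_n^2\}\log n$. This tends to zero in probability and does not depend on $t$.

Use the decomposition \eqref{eq:decomp} with the clipped bias, $\bar\phi_{k,t}:=\psi_n(\phi_{0,t})$ and $f_{k,t}:=\psi_n(\phi_{n,k,t})-\psi_n(\phi_{0,t})$. For both processes we may take $F=4\eta_n$ and $V=1+2H_{n,k}+V_0$. The function $\beta$ is at most $n^{1/2}P_0V$ and vanishes beyond a point of order $1/\log n$. Since $\log P_0V=O_P(\log n)$, the common hypotheses of Lemma~\ref{lem:array} hold, and $\log(e+v)=O_P(\log n)$.

The map $\psi_n$ is 1-Lipschitz, so part (a) of that lemma applies to $\bar\phi_k$ and part (b) applies to $f_k$. Finally, $\|\psi_n(\phi_{0,t})-\phi_{0,t}\|_2\to0$. The expansion, weak convergence and regularity follow as in the proof of Theorem~\ref{thm:main}.
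\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:band}]
Lemma~\ref{lem:array} covers normal multipliers. The proof of Theorem~\ref{thm:main} therefore shows that $n^{-1/2}\sum_k\sum_{i\in\mathcal V_{n,k}}\xi_i\phi_{n,k,t}(O_i)$ is asymptotically equicontinuous. So is $\theta_n(t)\,n^{-1/2}\sum_i\xi_i$, because $\theta_n$ converges uniformly to the bounded function $\theta_0$. Hence $Z_n$ is asymptotically equicontinuous. By Markov's inequality, it is also so conditionally on the data, in probability.

For each $t$, $\|\phi_{n,k,t}-\phi_{0,t}\|_2\inprob0$. The conditional Markov inequality in each fold and the law of large numbers show that the conditional covariance of $Z_n$ converges pointwise in probability to that of $Z_0$. Since $Z_n$ is conditionally Gaussian, its conditional law converges weakly in probability to the law of $Z_0$.

The supremum norm of a nonzero tight centered Gaussian process has a continuous and strictly increasing distribution function on $[0,\infty)$ (Gaenssler et al., 2007). Thus $z_{n,\alpha}$ converges in probability to the $(1-\alpha)$-quantile of $\sup_t|Z_0(t)|$, and Theorem~\ref{thm:main} gives the stated coverage. For $\tilde\theta_n$, apply the same argument to the decomposition in the proof of Theorem~\ref{thm:clip}.
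\end{proof}

\end{document}
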